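\documentclass{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Clipping Suffices Against Wasserstein Poisoning: Minimax-Optimal Linear Regression in Polynomial Time Using Only Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression from $n$ records in dimension $d$ after an adversary has moved them by $\rho$ in the Wasserstein distance of order $p$. The clean distribution has only $k>2$ bounded moments and need not follow a linear model. For $p=1$, earlier estimators either have no polynomial-time implementation or require sum-of-squares certificates for the moments. We determine the minimax excess risk for all $k$ and $p$, up to a factor depending only on $k$, and prove that norm-constrained Huber regression attains it. For $p=1$ and arbitrary conditioning, the rate is $\rho^{(k-2)/(k-1)}+(d/n)^{(k-2)/k}$. We then let the adversary also replace a fraction $\eps$ of the records. A second polynomial-time estimator, which knows none of $p$, $\rho$, and $\eps$, is minimax optimal against this attack for $k\le4$. For $k>4$, only its dependence on $\eps$ is suboptimal, and improving it for well-conditioned designs would break the $\sqrt\eps$ barrier in robust mean estimation.
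\end{abstract}

\section{Introduction}
A Wasserstein poisoning attack may alter every record of a training dataset, provided that the average displacement is small. It covers slight errors in all the records as well as large errors in a few. Least squares does not survive such an attack. With an average displacement of $\rho$, one of $n$ records can be moved by $n\rho$, which changes the empirical second moments by about $n\rho^2$.

Zhu, Jiao, and Steinhardt~\cite{zjs} showed that regression remains statistically possible when the clean data have bounded moments. Their estimator projects the data onto a set of distributions with bounded moments in every direction. They can compute projections of this type only if the moment bounds have sum-of-squares certificates, and checking such bounds in general is hard under the small-set expansion hypothesis~\cite{hl}. Pittas and Pensia~\cite{pp} also note the absence of efficient algorithms in the work on regression under Wasserstein and combined contamination. Two questions have thus remained open. Do moment bounds alone allow a polynomial-time estimator? What is the optimal risk for a finite sample?

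Here we answer both. It suffices to clip the residuals at a suitable level, which turns least squares into Huber regression. This convex program is minimax optimal simultaneously in the attack radius, the sample size, the dimension, and the smallest eigenvalue of the design, with no logarithmic losses. The result holds for every order $p\ge1$, and the dependence on $\rho$ has a phase transition at $p=k/(k-1)$. For three moments and $p=1$, it improves the excess risk $\rho^{1/2}+(d/n)^{1/4}+n^{-1/8}$ of the projection estimator~\cite[Theorem~1.4]{zjs} to the optimal $\rho^{1/2}+(d/n)^{1/3}$. No certificates are needed because the estimator never searches for heavy-tailed directions. It only needs the gradient of the risk, and the clipped gradient is accurate at all parameters at once. The same fact lets us handle arbitrary outliers and an unknown attack strength.

Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:model} describes the attack. Section~\ref{sec:upper} presents and analyses the two estimators. Section~\ref{sec:lower} proves matching lower bounds. Section~\ref{sec:examples} evaluates the rates in special cases, and Section~\ref{sec:conc} lists the remaining questions.

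\section{Related Work}\label{sec:related}
The closest work is~\cite{zjs}. Besides the regression bound above, it estimates second moments with error $\rho^{2/3}$ under four moments. That estimator uses about $d^2$ records and is efficient when the moments are certifiable. Liu and Loh~\cite{ll} analyse estimators based on Wasserstein GANs, without running-time guarantees. The order $p=2$ is studied by Chao and Dobriban~\cite{cd} and by Nietert and Kuhn~\cite{nk}. There, the attack cannot blow up second moments, and our main interest is in $p<2$. Efficient algorithms against Wasserstein perturbations combined with outliers are known for means, distributions, and principal components~\cite{ngs,pp}. The resulting learning guarantees apply to Lipschitz losses, which the squared loss is not.

Against outliers alone, efficient regression is possible under certifiable moments~\cite{kkm,bp}, by filtering gradients~\cite{sever,psbr,jlst}, or by filtering the inputs before Huber regression~\cite{pjl}. The Huber loss~\cite{huber} with a growing threshold is used against heavy tails in~\cite{szf}. These results do not cover attacks that move all the inputs.

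Our proofs use several existing techniques. The effect of an attack on a Lipschitz loss is at most the Lipschitz constant times the transport cost; see~\cite[Lemma~2]{farokhi}. Lemma~\ref{lem:local} is a version of this estimate for clipped gradients. Linearized moments were introduced in~\cite{zjs}. We bound them by Gaussian smoothing, as in~\cite{ac,az}, with a smoothing scale that grows along the tail. Lemma~\ref{lem:mean} follows the duality and rounding arguments of~\cite{scv,dl,pp}. Descent with robust gradients is from~\cite{sever,psbr}, and our adaptation rule is Lepskii's~\cite{lepskii}.

\section{Wasserstein Contamination}\label{sec:model}
Let $\|\cdot\|$ be the Euclidean norm, and let $\E_n$ denote an average over $i=1,\dots,n$. The clean records $Z_i=(X_i,Y_i)\in\R^d\times\R$ are independent copies of $Z=(X,Y)\sim\mathbb P$. Fix $p\in[1,\infty)$. After seeing the records, the adversary moves them to $Z_i'=Z_i+\delta_i$, subject to
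\begin{align}\label{eq:attack}
\sup_{\|v\|=1}\E_n|\ip{v}{\delta_i}|^p\le\rho^p.
\end{align}
It then replaces at most $\eps n$ of the $Z_i'$ by arbitrary points. We observe the resulting records $\widetilde Z_i=(\widetilde X_i,\widetilde Y_i)$.

The Wasserstein distance $W_p$ between two distributions is the least value of $(\E\|Z-Z'\|^p)^{1/p}$ over their couplings. The corresponding constraint on the attack is $\E_n\|\delta_i\|^p\le\rho^p$, which implies~\eqref{eq:attack}. The more permissive constraint~\eqref{eq:attack} is due to~\cite{pp} for $p=1$. Independent samples from any $\mathbb Q$ with $W_p(\mathbb P,\mathbb Q)\le\rho/20$ are also covered with probability $0.95$, by coupling and Markov's inequality.

Let $\Theta=\{\theta:\|\theta\|\le R\}$ with $R\ge1$, and let $r_\theta=Y-\ip{\theta}{X}$. Let $\theta^*$ minimize $\E r_\theta^2$ over $\Theta$, and write $r_*=r_{\theta^*}$. We measure performance by the excess risk on clean data,
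\begin{align*}
\cE(\theta):=\E r_\theta^2-\E r_*^2,\qquad\theta\in\Theta.
\end{align*}
Our only requirement on $\mathbb P$ is the following.

\begin{assumption}\label{as:1}
For some $k>2$, $\sigma>0$, and $\lambda\in[0,1]$,
\begin{align*}
\sup_{\|v\|=1}\E|\ip{v}{X}|^k\le\sigma^k,\qquad \E|r_*|^k\le(\sigma R)^k,\qquad \Sigma:=\E XX^\top\succeq\lambda\sigma^2I.
\end{align*}
\end{assumption}

The choice $\lambda=0$ is allowed, with the convention $1/0=\infty$. For $k=3$ and $\lambda=0$, this class contains that of~\cite[Theorem~1.4]{zjs}. The estimators know $k$, $\sigma$, and $R$, but not $\lambda$.

Dividing $X$ by $\sigma$, $Y$ by $\sigma R$, and $\theta$ by $R$ preserves~\eqref{eq:attack} with radius $\rho/\sigma$. \emph{We therefore take $\sigma=R=1$.} To return to the original units, replace $\rho$ by $\rho/\sigma$ and multiply the excess risk by $\sigma^2R^2$. Since $\cE\le9$ on $\Theta$, we consider only $\rho\le1$, $\eps\le1/2$, and $n\ge d$. The symbols $C$, $c$, $\lesssim$, and $\asymp$ involve constants depending only on $k$.

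To state the rates, define
\begin{align*}
s:=\frac dn,\qquad a_0:=s^{1-2/k},\qquad q:=\min\Big\{p,\frac{k}{k-1}\Big\},\qquad\alpha:=\frac{q(k-2)}{k-q}.
\end{align*}
The exponent $\alpha$ increases from $(k-2)/(k-1)$ at $p=1$ to $1$ at $p=k/(k-1)$, and is constant afterwards. Put
\begin{gather*}
\Delta_*:=\max\{\rho^\alpha,\,a_0,\,\eps^{1-2/k}\},\qquad\Delta:=\max\{\Delta_*,\sqrt\eps\},\\
\Gamma(a):=\min\{a,\,a^2/\lambda\}+\min\{a_0,\,s\lambda^{-2/(k-2)}\}.
\end{gather*}
We will show that the minimax rate is $\Gamma(\Delta_*)$ and that $\Gamma(\Delta)$ is attainable in polynomial time. Note that $\Delta=\Delta_*$ if $\eps=0$ or $k\le4$.

\section{Clipped Regression Against Poisoning Attacks}\label{sec:upper}
For $T\ge1$, define the clipping function, the Huber loss, and the linearized $k$-th power by
\begin{gather*}
\psi_T(x):=\max\{-T,\min\{x,T\}\},\qquad H_T(x):=\int_0^x\psi_T(t)\,\mathrm dt,\\
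\Phi_T(x):=|x|\min\{|x|,T\}^{k-1}.
\end{gather*}
The largest threshold that we use is $T_0:=s^{-1/k}$, for which $T_0^{2-k}=T_0^2s=a_0$. Empirical $k$-th moments need not be uniformly bounded when $n$ is proportional to $d$. Their linearized versions are, as we now show.

\begin{lemma}\label{lem:moments}
With probability at least $0.98$, for all $\theta\in\Theta$ and all unit vectors $v\in\R^d$,
\begin{align}\label{eq:moments}
\E_n\Phi_{T_0}(m_i)\lesssim1,\qquad\text{where } m_i:=\max\{|r_\theta(Z_i)|,|\ip{v}{X_i}|\}.
\end{align}
\end{lemma}

\begin{proof}
Let $U=(X,r_*)$, so that $\E|\ip uU|^k\le2^k\|u\|^k$ for all $u\in\R^{d+1}$. Both $r_\theta$ and $\ip vX$ are inner products of $U$ with vectors of norm at most $3$, and $\Phi_T(3x)\le3^k\Phi_T(x)$. By Markov's inequality, it is enough to prove
\begin{align}\label{eq:goal}
\E\sup_{\|z\|\le1}\E_n\Phi_{T_0}(\ip z{U_i})\lesssim1.
\end{align}

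Fix $t>0$, $\kappa\ge1$, and a nondecreasing $f:[0,\infty)\to[0,1]$ with $f(x)\le(x/t)^k$. Set
\begin{align*}
A(u):=\sum_{i=1}^nf(|\ip u{U_i}|)-2n\,\E f(|\ip uU|).
\end{align*}
Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{A(u)}\le1$ for each $u$. Let $\nu_z=N(z,\kappa^2I/(d+1))$ and $\Lambda=\log\int e^A\,\mathrm d\nu_0$. Jensen's inequality gives $\E\Lambda\le0$. For $\|z\|\le1$, the Donsker--Varadhan inequality gives
\begin{align*}
\int A\,\mathrm d\nu_z\le\mathrm{KL}(\nu_z\|\nu_0)+\Lambda\le d/\kappa^2+\Lambda.
\end{align*}
For $u\sim\nu_z$, symmetry implies that $|\ip u{U_i}|\ge|\ip z{U_i}|$ with probability at least $1/2$. Also, $\int\|u\|^k\,\mathrm d\nu_z\lesssim\kappa^k$. Combining these facts,
\begin{align}\label{eq:smooth}
\E\sup_{\|z\|\le1}\E_nf(|\ip z{U_i}|)\lesssim(\kappa/t)^k+T_0^{-k}\kappa^{-2}.
\end{align}

Now decompose
\begin{align*}
\Phi_{T_0}(x)=T_0^k\min\{|x|/T_0,1\}^k+T_0^{k-1}\int_{T_0}^\infty\mathbf1\{|x|>t\}\,\mathrm dt.
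\end{align*}
The first term contributes $O(1)$ to~\eqref{eq:goal}, by~\eqref{eq:smooth} with $t=T_0$ and $\kappa=1$. For the second, take $f(x)=\mathbf1\{x>t\}$ and $\kappa=(t/T_0)^{k/(k+2)}$. Both terms on the right of~\eqref{eq:smooth} then equal $T_0^{-k}(t/T_0)^{-2k/(k+2)}$. Since $2k/(k+2)>1$, their integral over $t\ge T_0$ is $O(T_0^{1-k})$. This gives~\eqref{eq:goal}.
\end{proof}

Both estimators approximate the clipped gradient of the \emph{clean} sample,
\begin{align*}
F(\theta):=-\E_n\big[\psi_{T_0}(r_\theta(Z_i))X_i\big].
\end{align*}
The next lemma shows that this vector controls the excess risk.

\begin{lemma}\label{lem:stat}
With probability at least $0.98$, for all $\theta\in\Theta$,
\begin{align}\label{eq:stat}
\tfrac14\cE(\theta)\le\ip{F(\theta)}{\theta-\theta^*}+Ca_0\|\theta-\theta^*\|+C\,\Gamma(a_0).
\end{align}
\end{lemma}

\begin{proof}
Write $T=T_0$, $\psi=\psi_T$, $h=\theta-\theta^*$, $\|h\|_\Sigma^2=h^\top\Sigma h$, and $G_*=-\E[r_*X]$. Optimality of $\theta^*$ gives $\ip{G_*}h\ge0$, so
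\begin{align}\label{eq:excess}
\cE(\theta)=\|h\|_\Sigma^2+2\ip{G_*}h\ge\|h\|_\Sigma^2\ge\lambda\|h\|^2.
\end{align}

\emph{Curvature.} For $v\in\R^d$, let
\begin{align*}
\varphi_v:=\mathbf1\{|r_*|\le T/2\}\min\{\ip vX^2,T^2/16\}.
\end{align*}
The product $(\psi(r)-\psi(r-b))b$ is nonnegative, and it is at least $\min\{b^2,T^2/4\}$ if $|r|\le T/2$. Since $\|h\|\le2$, for $h\ne0$ and $v=h/\|h\|$ we get
\begin{align}\label{eq:curv}
\ip{F(\theta)-F(\theta^*)}h\ge\|h\|^2\,\E_n\varphi_v.
\end{align}
For unit $v$, H\"older's and Markov's inequalities give
\begin{align*}
\E\varphi_v\ge\|v\|_\Sigma^2-(2/T)^{k-2}-(4/T)^{k-2}\ge\|v\|_\Sigma^2-Ca_0.
\end{align*}
Let $D(t)$ be the supremum of $|\E_n\varphi_v-\E\varphi_v|$ over $\|v\|_\Sigma\le t$. As a function of $\ip vX$, $\varphi_v$ is $T/2$-Lipschitz and vanishes at zero. Symmetrization and contraction~\cite[Theorem~4.12]{lt}, with independent random signs $\omega_i$, yield
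\begin{align*}
\E D(t)\le2T\,\E\sup_{\|v\|_\Sigma\le t}|\E_n\omega_i\ip v{X_i}|\le2Tt\sqrt s=2t\sqrt{a_0}.
\end{align*}
Take $t_j=3200\cdot2^j\sqrt{a_0}$ for $j\ge0$. By Markov's inequality and a union bound, $D(t_j)\le t_j^2/8$ for all $j$ with probability at least $0.99$. Using the least $j$ with $\|v\|_\Sigma\le t_j$, we obtain
\begin{align}\label{eq:lowerq}
\E_n\varphi_v\ge\tfrac12\|v\|_\Sigma^2-Ca_0\qquad\text{for all unit }v.
\end{align}

\emph{The gradient at $\theta^*$.} Its bias satisfies
\begin{align*}
\|\E F(\theta^*)-G_*\|\le\sup_{\|v\|=1}T^{2-k}\,\E|r_*|^{k-1}|\ip vX|\le a_0.
\end{align*}
Let $\zeta=\|\Sigma^{-1/2}(F(\theta^*)-\E F(\theta^*))\|$. The inverse is taken on the range of $\Sigma$, which contains $X$ almost surely. Then $\E\zeta^2\le sK$, where
\begin{align*}
K:=\sup_{\|v\|_\Sigma>0}\frac{\E\,\psi(r_*)^2\ip vX^2}{\|v\|_\Sigma^2}.
\end{align*}
We always have $sK\le sT^2=a_0$. Suppose that $\lambda>0$, and note that $\E|r_*|^{k-2}\ip vX^2\le\|v\|^2$.
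\begin{itemize}
\item If $k\le4$, then $\psi(r)^2\le T^{4-k}|r|^{k-2}$. Hence $sK\le a_0^2/\lambda$.
\item If $k>4$, then $r^2\le t^2+t^{4-k}|r|^{k-2}$ for all $t>0$. The choice $t=\lambda^{-1/(k-2)}$ gives $sK\le2s\lambda^{-2/(k-2)}$.
\end{itemize}
In every case, $\zeta^2\lesssim\Gamma(a_0)$ with probability at least $0.99$.

On the intersection of the two events, \eqref{eq:excess}--\eqref{eq:lowerq} and $\|h\|\le2$ give
\begin{align*}
\ip{F(\theta)}h\ge\tfrac12\cE(\theta)-Ca_0\|h\|-\zeta\|h\|_\Sigma.
\end{align*}
Finally, $\zeta\|h\|_\Sigma\le\cE(\theta)/4+\zeta^2$.
\end{proof}

The events of Lemmas~\ref{lem:moments} and~\ref{lem:stat} involve only the clean sample. We work on their intersection for the rest of this section, so the guarantees hold for all admissible attacks at once. We next bound the effect of the displacements. Define
\begin{gather*}
u_i:=-\psi_T(r_\theta(Z_i'))X_i',\qquad F_T'(\theta):=\E_nu_i,\\
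m_i':=\max\{|r_\theta(Z_i')|,|\ip v{X_i'}|\}.
\end{gather*}

\begin{lemma}\label{lem:local}
Let $a\in[\Delta_*,1]$ and $T=a^{-1/(k-2)}$. For all $\theta\in\Theta$ and all unit $v$,
\begin{align*}
\E_n\Phi_T(m_i')\lesssim1\qquad\text{and}\qquad\|F_T'(\theta)-F(\theta)\|\lesssim a.
\end{align*}
\end{lemma}

\begin{proof}
The condition on $a$ gives $1\le T\le T_0$ and $\rho\le T^{1-k/q}$. Write $e_i=r_\theta(Z_i)$ and $b_i=\ip v{X_i}$, with primes for the moved records. Since $q\le p$, \eqref{eq:attack} implies
\begin{align}\label{eq:shift}
(\E_n|e_i'-e_i|^q)^{1/q}+(\E_n|b_i'-b_i|^q)^{1/q}\le3\rho\le3T^{1-k/q}.
\end{align}
We have $\Phi_T\le\Phi_{T_0}$, $\Phi_T(x+y)\le2^k(\Phi_T(x)+\Phi_T(y))$, and $\Phi_T(y)\le T^{k-q}|y|^q$. The first claim therefore follows from~\eqref{eq:moments} and~\eqref{eq:shift}.

For the second claim, we first lower the threshold:
\begin{align*}
|\psi_{T_0}(e_i)-\psi_T(e_i)|\,|b_i|\le\mathbf1\{m_i>T\}\,m_i\min\{m_i,T_0\}\le a\,\Phi_{T_0}(m_i).
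\end{align*}
The average of the right side is $O(a)$. We then move the records:
\begin{align*}
|\psi_T(e_i')b_i'-\psi_T(e_i)b_i|\le{}&|\psi_T(e_i')|\,|b_i'-b_i|+|\psi_T(b_i)|\,|e_i'-e_i|\\
&+2T(|b_i|-T)_+.
\end{align*}
The last term is at most $2a\,\Phi_T(b_i)$. Let $q'\in[k,\infty]$ be the conjugate exponent of $q$. The sequences $\psi_T(e_i')$ and $\psi_T(b_i)$ are bounded by $T$ and have empirical $k$-th absolute moments $O(1)$. Their empirical $q'$-norms are thus $O(T^{1-k/q'})$. By H\"older's inequality and~\eqref{eq:shift}, the first two terms have average $O(T^{2-k/q'-k/q})=O(a)$. Taking the supremum over $v$ finishes the argument.
\end{proof}

Without replaced records, $F_T'$ is the gradient of a convex function of the observed data. Minimizing that function gives our first estimator.

\begin{theorem}\label{thm:huber}
Suppose that Assumption~\ref{as:1} holds and $\eps=0$. Let $T=\Delta_*^{-1/(k-2)}$ and
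\begin{align}\label{eq:huber}
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \E_nH_T\big(\widetilde Y_i-\ip\theta{\widetilde X_i}\big).
\end{align}
Then $\cE(\hat\theta)\lesssim\Gamma(\Delta_*)$ with probability at least $0.95$.
\end{theorem}

\begin{proof}
Let $h=\hat\theta-\theta^*$. Optimality in~\eqref{eq:huber} gives $\ip{F_T'(\hat\theta)}h\le0$. By Lemma~\ref{lem:local}, $\ip{F(\hat\theta)}h\le C\Delta_*\|h\|$. Hence~\eqref{eq:stat} and~\eqref{eq:excess} show that $x=\cE(\hat\theta)$ satisfies
\begin{align}\label{eq:self}
x\lesssim\Delta_*\min\{2,\sqrt{x/\lambda}\}+\Gamma(a_0).
\end{align}
Solving for $x$ gives $x\lesssim\min\{\Delta_*,\Delta_*^2/\lambda\}+\Gamma(a_0)\lesssim\Gamma(\Delta_*)$.
\end{proof}

When $\eps>0$, one replaced input can make the gradient of~\eqref{eq:huber} arbitrarily large. We therefore average the individual gradients with weights found by a semidefinite program.

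\begin{lemma}\label{lem:mean}
Let $\tau>0$, and suppose that $u_1,\dots,u_n\in\R^d$ satisfy
\begin{align}\label{eq:V}
\sup_{\|v\|=1}\E_n\min\{\ip v{u_i}^2,\tau|\ip v{u_i}|\}\le V.
\end{align}
Let $\tilde u_i=u_i$ outside a set $B$ of at most $\eps n$ indices, and let $\hat w$ minimize
\begin{align}\label{eq:sdp}
\|\E_nw_i\tilde u_i\tilde u_i^\top\|_{\mathrm{op}}+\tau^2\,\E_n(1-w_i)\qquad\text{over }w\in[0,1]^n.
\end{align}
Then $\|\E_n\hat w_i\tilde u_i-\E_nu_i\|\le13V/\tau+3\eps\tau$.
\end{lemma}

\begin{proof}
First consider~\eqref{eq:sdp} with $u_i$ in place of $\tilde u_i$. By the minimax theorem, its value is the maximum of $\E_n\min\{u_i^\top Mu_i,\tau^2\}$ over positive semidefinite $M$ of trace one. Let $z\sim N(0,M)$. With probability at least $1/4$, $\ip z{u_i}^2\ge u_i^\top Mu_i$. Therefore
\begin{align*}
\E_n\min\{u_i^\top Mu_i,\tau^2\}&\le4\,\E_z\E_n\min\{\ip z{u_i}^2,\tau|\ip z{u_i}|\}\\
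&\le4V\,\E_z\max\{1,\|z\|^2\}\le8V.
\end{align*}
Setting the weights on $B$ to zero shows that the actual value of~\eqref{eq:sdp} is at most $V':=8V+\eps\tau^2$.

Let $c_i=1-\hat w_i\mathbf1\{i\notin B\}\in[0,1]$. Then $\E_nc_i\le\eps+V'/\tau^2$, and
\begin{align*}
\E_n\hat w_i\tilde u_i-\E_nu_i=\E_n\mathbf1\{i\in B\}\hat w_i\tilde u_i-\E_nc_iu_i.
\end{align*}
By Cauchy--Schwarz, the first vector on the right has norm at most $\sqrt{\eps V'}\le(\eps\tau+V'/\tau)/2$. Since $|x|\le\tau+\min\{x^2,\tau|x|\}/\tau$, the second has norm at most $\eps\tau+V'/\tau+V/\tau$. Adding these bounds proves the claim.
\end{proof}

We can now construct the second estimator. For each $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge a_0$, put
\begin{align*}
T=a^{-1/(k-2)},\qquad\tau=T^{\max\{2,k-2\}}.
\end{align*}
Let $g_a(\theta)$ be the weighted average in Lemma~\ref{lem:mean} for the observed vectors $\tilde u_i=-\psi_T(r_\theta(\widetilde Z_i))\widetilde X_i$. Let $g(\theta)=g_{\hat a}(\theta)$, where $\hat a$ is the smallest grid value such that
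\begin{align}\label{eq:lepski}
\|g_{\hat a}(\theta)-g_a(\theta)\|\le2C_0a\qquad\text{for all grid values }a\ge\hat a.
\end{align}
The constant $C_0=C_0(k)$ is specified in~\eqref{eq:C0} below. Starting at $\theta_1=0$, let $\theta_{t+1}$ be the projection of $\theta_t-g(\theta_t)/n$ onto $\Theta$. The output $\bar\theta$ is the average of $\theta_1,\dots,\theta_N$, where $N=n^2$.

\begin{theorem}\label{thm:adaptive}
The estimator $\bar\theta$ runs in polynomial time and does not use $p$, $\rho$, $\eps$, or $\lambda$. Under Assumption~\ref{as:1}, $\cE(\bar\theta)\lesssim\Gamma(\Delta)$ with probability at least $0.95$.
\end{theorem}

\begin{proof}
Fix $\theta\in\Theta$ and a grid value $a\ge\Delta$. We verify~\eqref{eq:V} for the vectors $u_i$ defined before Lemma~\ref{lem:local}. They satisfy
\begin{align}\label{eq:ubound}
|\ip v{u_i}|\le m_i'\min\{m_i',T\}.
\end{align}
If $m_i'>T$, then $\tau|\ip v{u_i}|\le\tau a\,\Phi_T(m_i')$. If $m_i'\le T$, then $\ip v{u_i}^2\le(m_i')^4\le\tau a\,(1+\Phi_T(m_i'))$, because $\tau a=T^{\max\{4-k,0\}}$. By Lemma~\ref{lem:local}, \eqref{eq:V} holds with $V\asymp\tau a$.

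We also have $\eps\tau\le a$. For $k\le4$, this follows from $\eps\le T^{-k}$ and $\tau=T^2$. For $k>4$, it follows from $\eps\le a^2$ and $\tau=1/a$. Lemmas~\ref{lem:local} and~\ref{lem:mean} now give a constant $C_0$ with
\begin{align}\label{eq:C0}
\|g_a(\theta)-F(\theta)\|\le C_0a\qquad\text{for all grid values }a\ge\Delta.
\end{align}
The smallest grid value $a^+\ge\Delta$ therefore satisfies~\eqref{eq:lepski}. Hence $\hat a\le a^+\le2\Delta$, and
\begin{align*}
\|g(\theta)-F(\theta)\|\le3C_0a^+\le6C_0\Delta.
\end{align*}

By~\eqref{eq:moments}, $\|F(\theta)\|\le\sup_v\E_n(1+\Phi_{T_0}(m_i))\lesssim1$, so $\|g(\theta)\|\lesssim1$. Let $h_t=\theta_t-\theta^*$. Projection does not increase distances, and thus
\begin{align*}
\|h_{t+1}\|^2\le\|h_t\|^2-\frac2n\ip{g(\theta_t)}{h_t}+\frac C{n^2}.
\end{align*}
Summing gives $N^{-1}\sum_t\ip{g(\theta_t)}{h_t}\le C/n\le C\,\Gamma(a_0)$. Let $x=N^{-1}\sum_t\cE(\theta_t)$. By~\eqref{eq:excess}, $N^{-1}\sum_t\|h_t\|\le\min\{2,\sqrt{x/\lambda}\}$. Averaging~\eqref{eq:stat} over the iterates then gives~\eqref{eq:self} with $\Delta$ in place of $\Delta_*$. By convexity, $\cE(\bar\theta)\le x\lesssim\Gamma(\Delta)$.

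The estimator solves $O(n^2\log(2n))$ semidefinite programs of the form~\eqref{eq:sdp}. Since $\tau a\ge1$, solving each of them to additive accuracy one only changes $C_0$.
\end{proof}

If $\eps=0$, the same iteration with $g=F_T'$ implements Theorem~\ref{thm:huber} in polynomial time, without semidefinite programming.

\section{Optimality of the Rates}\label{sec:lower}
We first prove a lower bound for all estimators and then examine the one regime in which $\Delta$ exceeds $\Delta_*$.

\subsection{Minimax Lower Bound}
The attacks below move only the inputs and obey the ordinary constraint $\E_n\|\delta_i\|^p\le\rho^p$. The bound therefore applies to both versions of the model. It also rescales to all $\sigma$ and $R$, since no outputs are moved.

\begin{theorem}\label{thm:lower}
There is $\lambda_0=\lambda_0(k)>0$ such that the following holds for $\lambda\le\lambda_0$. For every estimator $\hat\theta\in\Theta$, there are a distribution satisfying Assumption~\ref{as:1} and an admissible attack for which $\cE(\hat\theta)\gtrsim\Gamma(\Delta_*)$ with probability at least $1/4$.
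\end{theorem}

\begin{proof}
Write $M(a)=\min\{a,a^2/\lambda\}$. It suffices to prove separately the lower bounds $M(a_0)$, $\min\{a_0,s\lambda^{-2/(k-2)}\}$, $M(\eps^{1-2/k})$, and $M(\rho^\alpha)$.

Fix $\pi\in(0,1/2]$ and $\|\beta\|\le1$. Let $A=c\pi^{-1/k}$ with $c\le1/20$. For independent $G\sim N(0,I_d)$ and $\xi\sim N(0,1)$, let $\mathbb P_\beta$ be the law of
\begin{align*}
(X,Y)=\begin{cases}\big(AG,\ A(\ip\beta G+\xi)\big)&\text{with probability }\pi,\\ \big(\sqrt{2\lambda}\,G,\ 0\big)&\text{with probability }1-\pi.\end{cases}
\end{align*}
Put $\gamma=\pi A^2=c^2\pi^{1-2/k}$ and $\mu=\gamma+2(1-\pi)\lambda$. Then $\Sigma=\mu I\succeq\lambda I$ and $\theta^*=\gamma\beta/\mu\in\Theta$. The $L_k$ norms of $Y$ and of $\ip vX$, for unit $v$, are $O(c+\sqrt\lambda)$. Assumption~\ref{as:1} thus holds if $c$ and $\lambda_0$ are small enough. Moreover,
\begin{align}\label{eq:lb}
\cE(\hat\theta)=\frac{\gamma^2}\mu\Big\|\frac\mu\gamma\hat\theta-\beta\Big\|^2,\qquad\frac{\gamma^2}\mu\asymp M(\pi^{1-2/k}).
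\end{align}

\emph{Sampling error.} Use no attack. Take $\pi\ge s/2$, and draw $\beta$ uniformly from $\{-t,t\}^d$ with $t^2=0.01/(n\pi)$, so that $\|\beta\|\le1$. Changing one coordinate of $\beta$ changes the law of the sample by at most $2n\pi t^2$ in Kullback--Leibler divergence. By Pinsker's inequality, this is at most $0.1$ in total variation. Each sign of $\beta$ is therefore estimated incorrectly with probability at least $0.45$. The number of errors is at most $d$, so it is at least $d/4$ with probability greater than $1/4$. On that event, \eqref{eq:lb} gives
\begin{align*}
\cE(\hat\theta)\gtrsim M(\pi^{1-2/k})\,s/\pi.
\end{align*}
The choice $\pi=s/2$ yields $M(a_0)$. The choice $\pi=\frac12\max\{s,\lambda^{k/(k-2)}\}$ yields $s\pi^{-2/k}\asymp\min\{a_0,s\lambda^{-2/(k-2)}\}$.

\emph{Attacks on rare records.} Let $\mathbf e$ be the first coordinate vector. Negating the first input coordinate in every record with $Y\ne0$ turns a sample from $\mathbb P_{\mathbf e}$ into one from $\mathbb P_{-\mathbf e}$. By Markov's inequality, this operation is admissible with probability at least $0.9$ in each of two cases.
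\begin{itemize}
\item If $\pi=\eps/10$, it changes $\eps n/10$ records in expectation.
\item If $p\le k/(k-1)$ and $\pi=\frac12\rho^{pk/(k-p)}$, the expectation of $\E_n\|\delta_i\|^p$ is at most $\pi(2A)^p\le\rho^p/10$.
\end{itemize}
Let the adversary perform the operation under $\mathbb P_{\mathbf e}$ whenever it is admissible, and do nothing under $\mathbb P_{-\mathbf e}$. The two observed laws differ by at most $0.1$ in total variation. Under one of them, $\ip{\hat\theta}\beta\le0$ with probability at least $0.45$. By~\eqref{eq:lb}, the two cases give $M(\eps^{1-2/k})$ and $M(\rho^\alpha)$, respectively.

\emph{Attacks on all records.} It remains to treat $p>k/(k-1)$, where $\alpha=1$. For a random sign $\omega$ independent of $G$, consider the two distributions
\begin{align*}
X=\sqrt{2\lambda}\,G\pm\tfrac12c\rho\,\omega\,\mathbf e,\qquad Y=c\,\omega.
\end{align*}
Both satisfy Assumption~\ref{as:1}. Moving every input by $c\rho$ turns one into the other. Under one of them, with probability at least $1/2$, $\ip{\hat\theta}{\mathbf e}$ is zero or has the wrong sign. The risk of $\hat\theta$ is then at least that of $0$. Comparing $0$ with $\pm t\mathbf e$ gives
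\begin{align*}
\cE(\hat\theta)\ge\max_{0\le t\le1}\big[c^2\rho t-(2\lambda+c^2\rho^2/4)t^2\big]\gtrsim M(\rho).&\qedhere
\end{align*}
\end{proof}

Theorem~\ref{thm:huber} is thus optimal for every $k>2$. Theorem~\ref{thm:adaptive} is optimal whenever $\sqrt\eps\le\Delta_*$, and in particular for all $k\le4$.

\subsection{Outliers With More Than Four Moments}
For $k>4$, Theorem~\ref{thm:adaptive} has $\sqrt\eps$ where the lower bound has $\eps^{1-2/k}$. We do not close this gap in polynomial time. Hopkins and Li~\cite[Question~1.4]{hl} ask whether bounded $k$-th moments allow efficient robust mean estimation with error $o(\sqrt\eps)$, and give evidence against it. The following proposition ties our gap to their question.

\begin{proposition}\label{prop:gap}
Let $k>4$.
\begin{enumerate}
\item[(i)] With no limit on running time, the excess risk $O(\Gamma(\Delta_*))$ is attainable with probability at least $0.95$.
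\item[(ii)] Suppose that, for $\rho=0$ and each fixed $\lambda>0$, an estimator with $\mathrm{poly}(d,1/\eps)$ time and samples attains excess risk $o(\eps)$, uniformly in $d$, with probability $0.95$. Then the mean of any distribution whose directional $k$-th central moments are at most one can be estimated efficiently to error $o(\sqrt\eps)$ from $\eps$-corrupted samples.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $a=\Delta_*$ and $T=a^{-1/(k-2)}$, so that $\eps T^2\le a$. By~\eqref{eq:ubound} and Lemma~\ref{lem:local}, $\E_n(|\ip v{u_i}|-T^2)_+\lesssim a$ for all unit $v$. Among sets $S$ of at least $(1-\eps)n$ indices, choose one minimizing
\begin{align*}
\sup_{\|v\|=1}\frac1n\sum_{i\in S}(|\ip v{\tilde u_i}|-T^2)_+.
\end{align*}
The minimum is $O(a)$, since the unreplaced indices are feasible. Let $g(\theta)=n^{-1}\sum_{i\in S}\tilde u_i$. It differs from $\E_nu_i$ by adding at most $\eps n$ terms $\tilde u_i/n$ with $i\in S$ and omitting at most $2\eps n$ terms $u_i/n$. The difference has norm at most $3\eps T^2+O(a)=O(a)$. The descent argument of Theorem~\ref{thm:adaptive} now applies with $\Delta_*$ in place of $\Delta$.

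(ii) Let $W$ have the unknown mean $\mu$. For small $\eps$, the efficient $O(\sqrt\eps)$-error estimator for bounded covariance~\cite{scv} provides $z$ with $\|z-\mu\|\le1$. Regress $Y=1$ on $X=W-z+G$, where $G\sim N(0,I_d)$ is independent. Then $I\preceq\Sigma\preceq3I$ and $\theta^*=\Sigma^{-1}(\mu-z)$. Assumption~\ref{as:1} holds with $R=1$ and with $\sigma$ and $\lambda>0$ depending only on $k$. By~\eqref{eq:excess}, the assumed estimator has $\|\hat\theta-\theta^*\|=o(\sqrt\eps)$, so
\begin{align*}
\|z+\hat\theta-\mu\|\le\tfrac23\|z-\mu\|+o(\sqrt\eps).
\end{align*}
Replace $z$ by $z+\hat\theta$ and repeat $O(\log(1/\eps))$ times with fresh samples. In each round, the success probability is amplified by independent repetitions, keeping an output that is close to most of the others.
\end{proof}

\section{Examples}\label{sec:examples}
Table~\ref{tab:1} evaluates the minimax rate for three and four moments. Every entry is attained in polynomial time. For $\lambda\asymp1$, the entries also bound $\|\hat\theta-\theta^*\|^2$, by~\eqref{eq:excess}.

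\begin{table}[h]
\centering
\begin{tabular}{ccll}
\toprule
$k$ & $p$ & $\lambda=0$ & $\lambda\asymp1$\\
\midrule
$3$ & $1$ & $\rho^{1/2}+(\eps+d/n)^{1/3}$ & $\rho+(\eps+d/n)^{2/3}$\\
$3$ & $\ge3/2$ & $\rho+(\eps+d/n)^{1/3}$ & $\rho^2+(\eps+d/n)^{2/3}$\\
$4$ & $1$ & $\rho^{2/3}+(\eps+d/n)^{1/2}$ & $\rho^{4/3}+\eps+d/n$\\
$4$ & $\ge4/3$ & $\rho+(\eps+d/n)^{1/2}$ & $\rho^2+\eps+d/n$\\
\bottomrule
\end{tabular}
\caption{\label{tab:1}Minimax excess risk, up to constants, for $\sigma=R=1$.}
\end{table}

The first entry with $\eps=0$ is the setting of~\cite[Theorem~1.4]{zjs}. That guarantee reaches the limiting risk $\rho^{1/2}$ with $O(d/\rho^2+1/\rho^4)$ records. Theorems~\ref{thm:huber} and~\ref{thm:lower} show that, under Assumption~\ref{as:1}, $n\asymp d/\rho^{3/2}$ records are necessary and sufficient.

\section{Conclusions and Future Work}\label{sec:conc}
We determined the minimax rate of linear regression under Wasserstein poisoning of every order, with or without additional outliers. Against Wasserstein attacks, Huber regression attains this rate under any number $k>2$ of moments, so the problem has no gap between statistical and computational limits. With outliers, the same rate is attainable in polynomial time for $k\le4$. Efficiently attaining the optimal dependence on $\eps$ for $k>4$ remains open and is at least as hard as the corresponding mean-estimation problem. Our guarantees are for a fixed confidence level, and the optimal dependence on the failure probability is also left open.

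\end{document}
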